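# An Elementary Proof that Paulson's Meta-Logic is Faithful for Intuitionistic First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paulson [14] represents the rules of intuitionistic first-order logic by axioms in $\mathcal M$, a fragment of higher-order logic. His main theorem says that the representation proves exactly the right entailments. The proof depends on the normalization of higher-order proofs.

This paper proves the theorem from the definitions, using one model made of sets and functions. In that model each object-formula denotes itself, and each axiom holds by one application of the rule it represents. Quantifiers require a single short lemma about substitution. The proof covers all of $\mathcal M$, including quantification over propositions and every equality rule. It uses no normal forms, lattice completions or functor categories.

**Key words:** faithfulness, higher-order logic, Isabelle, Kripke models, logical frameworks, natural deduction

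# 1 Background and overview

The theorem prover Isabelle conducts its proofs in a meta-logic, where the rules of an object-logic appear as axioms. The original meta-logic $\mathcal M$ is much stronger than first-order logic, so one must ask whether it proves too many object-theorems. Paulson [14] showed that, for intuitionistic propositional logic (IPL) and first-order logic (IFOL), it proves neither too many nor too few.

The hard direction, soundness, takes a meta-proof to an object-proof. Paulson puts the meta-proof into expanded normal form, following Prawitz [15], and reads off the object-inferences. Since $\mathcal M$ is impredicative, most of the work lies in the normalization theorem. The argument also sets aside the equality rules, which include extensionality for propositions.

Semantic methods avoid normalization, but they face a different obstacle. The constant $\forall$ takes a function from terms to formulae, and most such functions are not given by any formula. One standard remedy enlarges the formulae to a complete Heyting algebra. Another replaces sets by presheaves.

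The remedy here keeps both the formulae and the sets. It admits only those functions $f$ that satisfy, for every substitution $s$ of a term for a variable,

$$ts=us\quad\text{implies}\quad f(t)s=f(u)s.$$

A few lines show that such a function has the form $t\mapsto A[t/x]$. The condition merely asks $f$ to respect some equivalence relations, and the equality rules already call for a condition of that kind. So one definition deals with both binding and equality.

The sections are arranged as follows.

Section 2 recalls $\mathcal M$ and gives it a semantics.

Section 3 proves soundness and completeness for IPL.

Section 4 adds the quantifiers, obtaining the main theorem.

Section 5 credits earlier ideas and compares the proof with others.

Theorems 2–5 are Paulson's theorems of the same numbers. Their proofs invoke no result from the literature.

# 2 The meta-logic and its models

## 2.1 Syntax and rules

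The terms of $\mathcal M$ are simply typed $\lambda$-terms, with infinitely many variables of each type. One basic type is $\mathit{prop}$, whose terms $\phi,\psi$ are the *meta-formulae*. For every type $\sigma$ there are constants

$$\Rightarrow\;:\mathit{prop}\to\mathit{prop}\to\mathit{prop}\qquad {\textstyle\bigwedge_\sigma}:(\sigma\to\mathit{prop})\to\mathit{prop}\qquad \equiv_\sigma\;:\sigma\to\sigma\to\mathit{prop}.$$

We write $\bigwedge x.\phi$ for $\bigwedge_\sigma(\lambda x.\phi)$, and let $\Rightarrow$ associate to the right. Substitution, $a[b/x]$, avoids capture.

Proofs are by natural deduction. Implication and quantification have the rules

$$\frac{\begin{matrix}[\phi]\\ \psi\end{matrix}}{\phi\Rightarrow\psi}\qquad \frac{\phi\Rightarrow\psi\quad\phi}{\psi}\qquad \frac{\phi}{\bigwedge x.\phi}\,{*}\qquad \frac{\bigwedge x.\phi}{\phi[b/x]}$$

Equality is reflexive, symmetric and transitive. It satisfies $\alpha$-conversion, $(\lambda x.a)\equiv(\lambda y.a[y/x])$ for $y$ not free in $a$, and $\beta$-conversion, $(\lambda x.a)(b)\equiv a[b/x]$. Its remaining rules are extensionality, abstraction, combination, and the introduction and elimination of logical equivalence:

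$$\frac{f(x)\equiv g(x)}{f\equiv g}\,{*}\qquad \frac{a\equiv b}{(\lambda x.a)\equiv(\lambda x.b)}\,{*}\qquad \frac{f\equiv g\quad a\equiv b}{f(a)\equiv g(b)}\qquad \frac{\begin{matrix}[\phi]&[\psi]\\ \psi&\phi\end{matrix}}{\phi\equiv\psi}\qquad \frac{\phi\equiv\psi\quad\phi}{\psi}$$

In a starred rule, $x$ may not be free in the assumptions. In extensionality it may not be free in $f$ or $g$ either.

An object-logic $L$ is represented by an extension $\mathcal M_L$ with further basic types, constants and axioms. These include a type $\mathit{form}$ and a constant $\mathrm{true}:\mathit{form}\to\mathit{prop}$. We write $[\![A]\!]$ for $\mathrm{true}(A)$.

A *context* $\Gamma$ or $\Delta$ is a finite set of object-formulae. Let $\Gamma\vdash A$ mean that $A$ has an $L$-proof whose open assumptions belong to $\Gamma$. This relation holds when $A\in\Gamma$, and persists when $\Gamma$ is enlarged.

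**Definition 1** (Paulson) Consider the statements

(a) $[\![B]\!]$ is provable in $\mathcal M_L$ from $[\![A_1]\!],\ldots,[\![A_m]\!]$;

(b) $A_1,\ldots,A_m\vdash B$.

Call $\mathcal M_L$ *sound* for $L$ if (a) implies (b) for all object-formulae, *complete* if (b) always implies (a), and *faithful* if it is both.

## 2.2 Semantics

Fix a set $S$, disjoint from the set of contexts. It will be empty in Section 3 and will consist of substitutions in Section 4. An *index* $i$ is either a context $\Gamma$ or an element $s$ of $S$.

Each type $\sigma$ receives a non-empty set $D_\sigma$, carrying one equivalence relation $\sim_i$ for each index.

- For a basic type other than $\mathit{prop}$, we may choose the set and the relations $\sim_s$. Each $\sim_\Gamma$ is the identity.
- $D_{\mathit{prop}}$ consists of all sets of contexts that are upward closed under inclusion. Here $X\sim_\Gamma Y$ means that $X$ and $Y$ contain the same supersets of $\Gamma$, while $X\sim_sY$ always holds.
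- $D_{\sigma\to\tau}$ consists of the functions $f:D_\sigma\to D_\tau$ that *respect* every $\sim_i$, meaning that $d\sim_ie$ implies $f(d)\sim_if(e)$. Here $f\sim_ig$ means that $f(d)\sim_ig(d)$ for all $d$.

Function types are non-empty because they contain the constant functions. Induction on types gives

$$d\sim_\Gamma e\ \text{ and }\ \Gamma\subseteq\Delta\quad\text{imply}\quad d\sim_\Delta e.\tag{1}$$

Since $f(d)\sim_if(e)\sim_ig(e)$, we also have

$$f\sim_ig\ \text{ and }\ d\sim_ie\quad\text{imply}\quad f(d)\sim_ig(e).\tag{2}$$

A curried function of several arguments belongs to the appropriate $D_\sigma$ if it respects every $\sim_i$ in each argument.

The logical constants denote the following operations:

$$\begin{aligned}
X\Rightarrow Y&=\{\Gamma:\text{every }\Delta\supseteq\Gamma\text{ that lies in }X\text{ lies in }Y\}\\
{\textstyle\bigwedge_\sigma}(f)&=\{\Gamma:\Gamma\in f(d)\text{ for all }d\in D_\sigma\}\\
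(d\equiv e)&=\{\Gamma:d\sim_\Gamma e\}.
\end{aligned}$$

These sets are upward closed, the last by (1). The operations trivially respect $\sim_s$. In each case, whether a context $\Delta$ belongs to the result depends only on the $\sim_\Delta$-classes of the arguments. By (1), therefore, the operations respect $\sim_\Gamma$.

A *model* is obtained by giving each remaining constant a value in the set for its type. An *environment* $\rho$ does the same for the variables. The value $|a|_\rho$ of a compound term is given by

$$|f(a)|_\rho=|f|_\rho(|a|_\rho)\qquad\qquad |\lambda x.a|_\rho=\bigl(d\mapsto|a|_{\rho\{x:=d\}}\bigr).$$

**Lemma 1** *If $a:\sigma$ then $|a|_\rho$ is defined and lies in $D_\sigma$. If $\rho(x)\sim_i\rho'(x)$ for all $x$, then $|a|_\rho\sim_i|a|_{\rho'}$.*

*Proof*: Prove both claims together by induction on the term. Variables and constants are immediate, and applications follow from (2).

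Consider $\lambda x.a$. If $d\sim_ie$, the induction hypothesis applies to the environments $\rho\{x:=d\}$ and $\rho\{x:=e\}$. So the function $|\lambda x.a|_\rho$ respects every $\sim_i$, which is the first claim. Applying the hypothesis to $\rho\{x:=d\}$ and $\rho'\{x:=d\}$ gives the second. $\square$

As with any semantics by environments, induction on terms shows that a value depends only on the free variables, is unaffected by renaming bound ones, and satisfies

$$|a[b/x]|_\rho=|a|_{\rho\{x:=|b|_\rho\}}.\tag{3}$$

## 2.3 Validity of the rules

Say that $\Gamma$ *forces* $\phi$ under $\rho$ if $\Gamma\in|\phi|_\rho$. A meta-formula is *valid* if every context forces it under every environment.

**Theorem 1** *Take a model in which the axioms of $\mathcal M_L$ are valid. If $\Gamma$ forces the open assumptions of an $\mathcal M_L$-proof under $\rho$, then it forces the conclusion under $\rho$.*

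*Proof*: By induction on the proof, for all $\Gamma$ and $\rho$ at once. Assumptions and axioms are immediate.

For $\Rightarrow$-introduction, every $\Delta\supseteq\Gamma$ forces the undischarged assumptions. By the induction hypothesis, if $\Delta$ forces $\phi$ then it forces $\psi$. The same argument in both directions gives $|\phi|_\rho\sim_\Gamma|\psi|_\rho$ for the introduction of equivalence. For the two corresponding eliminations, take $\Gamma$ itself as the superset of $\Gamma$.

In a starred rule, $\Gamma$ still forces the assumptions under $\rho\{x:=d\}$, for every $d$. So it forces the premise under all these environments. That is exactly what the conclusion requires, by the definition of $\bigwedge$ or of $\sim_\Gamma$ on functions.

Reflexivity, symmetry and transitivity hold because $\sim_\Gamma$ is an equivalence relation. Combination is (2). Equation (3) justifies $\bigwedge$-elimination and shows that the two sides of a $\beta$-conversion have the same value. The two sides of an $\alpha$-conversion also have the same value. $\square$

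Every axiom below is the universal closure of a meta-formula $\phi_1\Rightarrow\cdots\Rightarrow\phi_n\Rightarrow[\![C]\!]$. To prove it valid, it is enough to check that, under any environment, *a context forcing all the hypotheses $\phi_j$ forces $[\![C]\!]$*. Indeed, unfolding the implications produces contexts $\Gamma_1\subseteq\cdots\subseteq\Gamma_n$ with $\Gamma_j$ forcing $\phi_j$, and the last of these forces every hypothesis.

# 3 Propositional logic

The formulae of IPL are built from atoms (variables or constants of type $\mathit{form}$) using the constants

$$\bot:\mathit{form}\qquad\qquad \&,\vee,\supset\;:\mathit{form}\to\mathit{form}\to\mathit{form}.$$

Figure 1 gives the natural deduction rules beside the axioms of $\mathcal M_{\rm IPL}$. Each axiom is understood to be closed by $\bigwedge$.

| | *premises* | *conclusion* | *axiom* |
|---|---|---|---|
| &I | $\Gamma\vdash A;\ \ \Gamma\vdash B$ | $\Gamma\vdash A\mathbin{\&}B$ | $[\![A]\!]\Rightarrow[\![B]\!]\Rightarrow[\![A\mathbin{\&}B]\!]$ |
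| &E | $\Gamma\vdash A\mathbin{\&}B$ | $\Gamma\vdash A$ | $[\![A\mathbin{\&}B]\!]\Rightarrow[\![A]\!]$ |
| &E | $\Gamma\vdash A\mathbin{\&}B$ | $\Gamma\vdash B$ | $[\![A\mathbin{\&}B]\!]\Rightarrow[\![B]\!]$ |
| $\vee$I | $\Gamma\vdash A$ | $\Gamma\vdash A\vee B$ | $[\![A]\!]\Rightarrow[\![A\vee B]\!]$ |
| $\vee$I | $\Gamma\vdash B$ | $\Gamma\vdash A\vee B$ | $[\![B]\!]\Rightarrow[\![A\vee B]\!]$ |
| $\vee$E | $\Gamma\vdash A\vee B;\ \ \Gamma,A\vdash C;\ \ \Gamma,B\vdash C$ | $\Gamma\vdash C$ | $[\![A\vee B]\!]\Rightarrow([\![A]\!]\Rightarrow[\![C]\!])\Rightarrow([\![B]\!]\Rightarrow[\![C]\!])\Rightarrow[\![C]\!]$ |
| $\supset$I | $\Gamma,A\vdash B$ | $\Gamma\vdash A\supset B$ | $([\![A]\!]\Rightarrow[\![B]\!])\Rightarrow[\![A\supset B]\!]$ |
| $\supset$E | $\Gamma\vdash A\supset B;\ \ \Gamma\vdash A$ | $\Gamma\vdash B$ | $[\![A\supset B]\!]\Rightarrow[\![A]\!]\Rightarrow[\![B]\!]$ |
| $\bot$E | $\Gamma\vdash\bot$ | $\Gamma\vdash A$ | $[\![\bot]\!]\Rightarrow[\![A]\!]$ |

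Figure 1: Propositional rules and their axioms

**Theorem 2** $\mathcal M_{\rm IPL}$ *is sound for* IPL.

*Proof*: Let $S$ be empty and let $D_{\mathit{form}}$ be the set of IPL formulae. Constants of type $\mathit{form}$ denote themselves. Each connective denotes the operation that builds a formula with that connective. Finally put

$$\mathrm{true}(A)=\{\Gamma:\Gamma\vdash A\}.$$

These functions respect every $\sim_\Gamma$, since it is the identity on their arguments.

Fix an environment, and let $A,B,C$ also stand for the formulae it assigns to those variables. Then

$$\begin{aligned}
&\Gamma\text{ forces }[\![A]\!]&&\text{if and only if}&&\Gamma\vdash A,\\
&\Gamma\text{ forces }[\![A]\!]\Rightarrow[\![B]\!]&&\text{only if}&&\Gamma,A\vdash B.
\end{aligned}\tag{4}$$

The second line holds because $\Gamma\cup\{A\}$ extends $\Gamma$ and forces $[\![A]\!]$.

Now take any row of Figure 1. If $\Gamma$ forces the hypotheses of the axiom, then (4) supplies the premises of the rule. Applying the rule shows that $\Gamma$ forces the conclusion of the axiom. So every axiom is valid.

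Let $\iota$ be an environment sending each variable of type $\mathit{form}$ to itself. Then $|A|_\iota=A$ for every IPL formula $A$. The context $\Gamma=\{A_1,\ldots,A_m\}$ therefore forces each $[\![A_j]\!]$ under $\iota$. If $[\![B]\!]$ is provable from these, then $\Gamma$ forces it by Theorem 1. That is, $\Gamma\vdash B$. $\square$

**Theorem 3** $\mathcal M_{\rm IPL}$ *is complete for* IPL.

*Proof*: Translate the object-proof by induction, turning each open assumption $A$ into $[\![A]\!]$. At an inference, instantiate the axiom in the same row by $\bigwedge$-elimination. The translated subproofs prove its hypotheses, after a $\Rightarrow$-introduction wherever the rule discharges an assumption. Then $\Rightarrow$-elimination gives the conclusion. $\square$

# 4 Quantifiers

For IFOL, add a basic type $\mathit{term}$ and constants $\forall,\exists:(\mathit{term}\to\mathit{form})\to\mathit{form}$. The formula $\forall x.A$ is $\forall(\lambda x.A)$, and likewise for $\exists$.

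The first-order signature is arbitrary. Its function and predicate symbols may be constants or variables of $\mathcal M$. They take zero or more arguments of type $\mathit{term}$ and return a $\mathit{term}$ or a $\mathit{form}$. From now on $x,y,z$ are variables of type $\mathit{term}$, and $t,u$ are first-order terms. As usual, object-formulae differing only in the names of bound variables are identified.

The logics IFOL and $\mathcal M_{\rm IFOL}$ comprise Figures 1 and 2.

| | *premises* | *conclusion* | *axiom* |
|---|---|---|---|
| $\forall$I | $\Gamma\vdash A$ | $\Gamma\vdash\forall x.A$ | $(\bigwedge x.[\![F(x)]\!])\Rightarrow[\![\forall x.F(x)]\!]$ |
| $\forall$E | $\Gamma\vdash\forall x.A$ | $\Gamma\vdash A[t/x]$ | $[\![\forall x.F(x)]\!]\Rightarrow[\![F(y)]\!]$ |
| $\exists$I | $\Gamma\vdash A[t/x]$ | $\Gamma\vdash\exists x.A$ | $[\![F(y)]\!]\Rightarrow[\![\exists x.F(x)]\!]$ |
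| $\exists$E | $\Gamma\vdash\exists x.A;\ \ \Gamma,A\vdash B$ | $\Gamma\vdash B$ | $[\![\exists x.F(x)]\!]\Rightarrow(\bigwedge x.[\![F(x)]\!]\Rightarrow[\![B]\!])\Rightarrow[\![B]\!]$ |

Figure 2: Quantifier rules and their axioms. In the rule $\forall$I, $x$ is not free in $\Gamma$. In the rule $\exists$E, it is not free in $\Gamma$ or $B$.

## 4.1 Functions that respect substitution

Let $D_{\mathit{term}}$ and $D_{\mathit{form}}$ be the sets of first-order terms and formulae, open ones included. Let $S$ be the set of substitutions $[t/x]$. On both sets, define

$$d\sim_se\quad\text{if and only if}\quad ds=es.$$

Call a variable $x$ *generic* for $f\in D_{\mathit{term}\to\mathit{form}}$ if $f(t)=f(x)[t/x]$ for every term $t$.

**Lemma 2** *For each $f\in D_{\mathit{term}\to\mathit{form}}$, all but finitely many variables are generic.*

*Proof*: First observe that

$$f(t)=f(z)[t/z]\qquad\text{if $z$ is not free in $t$ or $f(t)$.}\tag{5}$$

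Indeed, $z\sim_{[t/z]}t$, and therefore $f(z)[t/z]=f(t)[t/z]=f(t)$.

Fix a term $u$. We show that any $x$ not free in $f(u)$ is generic. Given $t$, choose $z$ not free in any of $u,x,t,f(u),f(x),f(t)$. By (5), $f(u)=f(z)[u/z]$. A free occurrence of $x$ in $f(z)$ would survive in $f(u)$, so there is none. Two more uses of (5) give

$$f(x)[t/x]=f(z)[x/z][t/x]=f(z)[t/z]=f(t).\qquad\square$$

**The quantifiers.** Let $\forall$ denote the operation

$$f\;\mapsto\;\forall x.f(x),\qquad\text{where $x$ is generic for $f$.}$$

The choice of $x$ is immaterial: renaming $x$ to any sufficiently fresh $z$ gives $\forall z.f(z)$.

This operation respects $\sim_\Gamma$, which is the identity on $D_{\mathit{term}\to\mathit{form}}$. Suppose that $f\sim_sg$, where $s=[t/y]$. By Lemma 2, choose $x$ generic for both functions, distinct from $y$ and not occurring in $t$. Then

$$(\forall x.f(x))s=\forall x.(f(x)s)=\forall x.(g(x)s)=(\forall x.g(x))s.$$

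So the operation also respects $\sim_s$. Interpret $\exists$ in the same way.

**The other symbols.** Interpret the connectives and $\mathrm{true}$ as in Theorem 2, with $\vdash$ now referring to IFOL. To a function or predicate symbol $h$ associate the operation that builds $h(t_1,\ldots,t_n)$ from $t_1,\ldots,t_n$. All these respect $\sim_\Gamma$ as before. The building operations respect $\sim_s$ because they commute with substitution, and $\mathrm{true}$ respects it trivially.

If $h$ is a constant, let it denote its operation. This completes the model. Let $\iota$ be an environment assigning to each variable symbol $h$ its operation. In particular, $\iota(x)=x$.

**Lemma 3** *Under $\iota$, every first-order term and formula denotes itself.*

*Proof*: For terms and atomic formulae this is immediate by structural induction. Continue by induction on the number of connectives and quantifiers. Connectives are immediate as well.

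For $\forall x.A$ or $\exists x.A$, put $f=|\lambda x.A|_\iota$. By (3) and the induction hypothesis,

$$f(t)=|A|_{\iota\{x:=t\}}=|A[t/x]|_\iota=A[t/x].$$

Thus $f(x)=A$ and $x$ is generic for $f$. So the quantified formula denotes itself. $\square$

## 4.2 Faithfulness

**Theorem 4** $\mathcal M_{\rm IFOL}$ *is sound for* IFOL.

*Proof*: The propositional axioms are valid as in Theorem 2. For those of Figure 2, fix $\rho$ and $\Gamma$. Write $f$, $t$ and $B$ for the values of $F$, $y$ and $B$.

By Lemma 2, choose $z$ generic for $f$ and not free in $\Gamma$ or $B$. Put $A=f(z)$. Then the expressions

$$\forall x.F(x),\quad\exists x.F(x),\quad F(y)\qquad\text{have the values}\qquad\forall z.A,\quad\exists z.A,\quad A[t/z].$$

Two kinds of hypothesis are new. In each, give the bound variable $x$ the value $z$ and use (4):

$$\begin{aligned}
&\Gamma\text{ forces }{\textstyle\bigwedge}x.[\![F(x)]\!]&&\text{only if}&&\Gamma\vdash A,\\
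&\Gamma\text{ forces }{\textstyle\bigwedge}x.[\![F(x)]\!]\Rightarrow[\![B]\!]&&\text{only if}&&\Gamma,A\vdash B.
\end{aligned}$$

So in each row of Figure 2, forcing the hypotheses of the axiom yields the premises of the rule, with $z$ in place of $x$. The choice of $z$ meets the eigenvariable conditions. Applying the rule shows that $\Gamma$ forces the conclusion. Hence all the axioms are valid.

By Lemma 3, the context $\{A_1,\ldots,A_m\}$ forces each $[\![A_j]\!]$ under $\iota$. If $[\![B]\!]$ is provable from these, the context forces it by Theorem 1. By Lemma 3 again, $A_1,\ldots,A_m\vdash B$. $\square$

**Theorem 5** $\mathcal M_{\rm IFOL}$ *is complete for* IFOL.

*Proof*: Extend the translation of Theorem 3. At a quantifier inference, instantiate $F$ by $\lambda x.A$, and any other variable of the axiom by the corresponding term or formula. The equality rules permit $\alpha$- and $\beta$-conversion anywhere within a meta-formula. So we obtain, without assumptions, the appropriate one of

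$$\begin{gathered}
({\textstyle\bigwedge}x.[\![A]\!])\Rightarrow[\![\forall x.A]\!]\qquad\qquad [\![\forall x.A]\!]\Rightarrow[\![A[t/x]]\!]\\
[\![A[t/x]]\!]\Rightarrow[\![\exists x.A]\!]\qquad\qquad [\![\exists x.A]\!]\Rightarrow({\textstyle\bigwedge}x.[\![A]\!]\Rightarrow[\![B]\!])\Rightarrow[\![B]\!].
\end{gathered}$$

The last uses the condition that $x$ is not free in $B$.

The translated subproofs supply the hypotheses. For $\forall$I, generalize over $x$. For $\exists$E, discharge $[\![A]\!]$ in the second subproof and then generalize. In both cases the object-level eigenvariable condition ensures that $x$ is not free in the remaining assumptions. Conclude by $\Rightarrow$-elimination. $\square$

Theorems 4 and 5 together say that $\mathcal M_{\rm IFOL}$ is faithful for IFOL.

**Remark.** The proof survives the addition of any propositional axiom schemes. Let $C$ be built by connectives from the variables $A_1,\ldots,A_k$. Add all its instances to IFOL, and add $\bigwedge A_1\ldots A_k.[\![C]\!]$ to the meta-logic. The value of $C$ under any environment is one of those instances, so the new axiom is valid. Completeness needs only $\bigwedge$-elimination. Taking $C$ to be $A\vee(A\supset\bot)$ gives faithfulness for classical first-order logic.

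# 5 Related work

The theorem and the representation are Paulson's [14], and so is the translation in Theorems 3 and 5. The contribution here is the proof of soundness. Paulson's proof rests on normal forms for higher-order derivations. Harper, Honsell and Plotkin [8] similarly use canonical forms for the Edinburgh Logical Framework. Such arguments give extra information about the shape of proofs. Faithfulness concerns only provability, and for that purpose the rule-by-rule check of Theorem 1 can take the place of normalization.

Taking contexts as worlds, with an atom forced when it is provable, is an old idea. Miller [11, 12] uses such models for logic programming. Mitchell and Moggi [13] develop Kripke models of the typed $\lambda$-calculus, including equivalence relations that vary with the world. Restricting attention to hereditarily extensional functions goes back to Gandy [5].

The work closest in purpose is Simpson's [16], which obtains adequacy proofs from Kripke $\lambda$-models. I cite it from memory; as I recall, its framework is an implicational predicate logic without quantification over propositions. For a predicative framework one can take $\lambda$-terms as the elements of the model and define forcing by induction on formulae. In $\mathcal M$ that definition would be circular, since a formula $\bigwedge\theta.\phi$ can be substituted for its own bound variable.

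Completion is a standard way to show that a higher-order logic is conservative over a first-order one; see Terui [17]. To use it here, one forms the Lindenbaum algebra and its MacNeille completion. One then shows that the completion is a Heyting algebra, that the embedding preserves implication and existing meets and joins, and that the quantifiers are such meets and joins. A counterpart of Section 2 is still needed for higher types and equality. In the present proof, Lemma 2 removes the need for all of that algebra: the model contains no new object-formulae, and $\vee$, $\exists$ and $\bot$ need no closure operation.

The Remark in Section 4 shows a practical difference as well. Harding and Bezhanishvili [7] prove that only three varieties of Heyting algebras are closed under MacNeille completion: the trivial variety, the Boolean algebras, and all Heyting algebras. The present model accommodates any propositional scheme.

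Functions that correspond to no piece of syntax are known as *exotic terms* [2]. Hofmann [9] excludes them by interpreting higher-order syntax in functor categories; see also Fiore, Plotkin and Turi [3]. Gratzer and Sterling [6] prove a categorical adequacy theorem for dependent type theories. Letting syntax denote itself is an idea I take from the presheaf approach. There a type denotes a family of sets with an action of substitutions, and function types are computed by the Yoneda lemma. Here a type denotes one set, application is ordinary application, and substitution acts only on first-order terms and formulae.

Lemma 2 is a form of *affine completeness*, the property that every congruence-preserving function on an algebra is a polynomial [10]. Arnold, Cégielski, Grigorieff and Guessarian [1] prove this for binary trees over at least three letters, also using the kernels of substitutions. Equation (5) corresponds to Proposition 4.3 of their preprint. With infinitely many variables, the rest reduces to choosing a fresh one, in the manner familiar from Gabbay and Pitts [4]. I have not seen affine completeness used before to model a logical framework.
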